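\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\numberwithin{equation}{section}

\title{{\bf A Short Proof of the Davydov--Rotar Theorem\\ on the Distribution of Argmaximum}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{quote}
{\bf Abstract.}
Consider independent positive random variables $X_i$ with continuous distribution functions $\exp\{-c_ir(x)(1+\delta_i(x))\}$, where $r>0$, $\sum c_i=\infty$, and the factors $1+\delta_i(x)$ are, uniformly in $i$, bounded away from $0$ and $\infty$ and convergent to $1$ as $x\to\infty$. Davydov and Rotar proved that $X_i$ is the largest of $X_1,\dots,X_n$ with probability asymptotic to $c_i/(c_1+\dots+c_n)$, uniformly in $i\le n$. We give a short proof in which the only integral to be evaluated is that of a power function. It also yields explicit bounds for every $n$, and shows that their integral limit theorem does not need the boundedness condition.
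\end{quote}

\bigskip\noindent Keywords: argmaximum, winner problem, limit theorem, probability integral transform.

\section{Introduction}

Consider independent positive random variables (r.v.'s) $X_1,X_2,\dots$ with continuous distribution functions (d.f.'s) $F_1,F_2,\dots$. Ties have probability zero, so if $X_i$ is the score of the $i$-th player, a game among the first $n$ players has a single winner. We are interested in the winning probabilities
\[
p_{in}=P\{X_i=\max\{X_1,\dots,X_n\}\},\qquad i=1,\dots,n.
\]

If $F_i=F^{c_i}$ for one d.f.\ $F$, it is classical that $p_{in}=c_i/(c_1+\dots+c_n)$. This \textit{basic example} is the $F^\alpha$-scheme of the theory of records, see Nevzorov \cite{nev}; for its role in discrete choice, see \cite{flmw}. He and Borovkov \cite{hb} studied records when the d.f.'s are close to powers of $F$ only above certain thresholds. For groups of Gaussian r.v.'s with different variances, the winner problem is treated in \cite{zmm}.

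Davydov and Rotar \cite{dr1} showed that the classical formula remains true asymptotically, and uniformly in $i$, under the conditions recalled in Section \ref{main}. From this local theorem they derived an integral one. In \cite{dr2} they obtained the integral theorem again, under additional conditions, from the convergence of point processes.

The only earlier proof of the local theorem that we know is that of \cite{dr1}. It integrates a Stieltjes integral by parts and changes the variable by means of the generalized inverse of $-\sum_{j\le n}\ln F_j$. It then uses an implicit equation to show that this inverse tends to infinity, and ends with dominated convergence, uniformly in $i$.

The proof below needs none of these steps. We write every $F_j$ as a power of $F_i$ with a variable exponent, and replace the exponent by its upper and lower bounds. This reduces the problem to the moments of the uniform r.v.\ $F_i(X_i)$.

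The two limit theorems are due to Davydov and Rotar. Conditioning on $X_i$, which is also their first step, and passing to $F_i(X_i)$ are textbook devices, and the idea of comparing with the $F^\alpha$-scheme above a threshold is present in \cite{hb}. Our contribution is the estimate in Section \ref{proof1} and its consequences.

As in \cite{dr1}, we suppose that $F_i(x)>0$ for $x>0$ and write
\[
F_i(x)=\exp\{-\nu_i(x)\},\qquad x>0.
\]

\section{Main Results}\label{main}

We use the conditions of \cite{dr1}.
\begin{enumerate}
\item For all $i$ and $x>0$,
\begin{equation}\label{c1}
\nu_i(x)=c_i\,r(x)(1+\delta_i(x)).
\end{equation}
Here $c_i>0$; the function $r$ is positive,\footnote{In \cite{dr1}, $c_i$ and $r$ are called non-negative. However, $c_i=0$ is impossible for a positive r.v.\ $X_i$, and the proof there uses the relation $r^{-1}(y)\to\infty$ as $y\downarrow0$, which means that $r>0$. Without this the assertion is false; see Example 2 in Section \ref{cond}.} continuous and non-increasing, with $r(0+)=\infty$ and $r(\infty)=0$; and the $\delta_i$ are continuous functions with
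\begin{equation}\label{c2}
\sup_i|\delta_i(x)|\to0\quad\text{as}\quad x\to\infty.
\end{equation}
\item There are constants $0<m<1$ and $0<M<\infty$ such that
\begin{equation}\label{c3}
-m\le\delta_i(x)\le M\quad\text{for all $i$ and $x$.}
\end{equation}
\item As $n\to\infty$,
\begin{equation}\label{c4}
b_n:=c_1+\dots+c_n\to\infty.
\end{equation}
\end{enumerate}

\subsection{A local limit theorem}

Given $\varepsilon\in(0,1)$, use (\ref{c2}) to choose $a>0$ such that $|\delta_j(x)|\le\varepsilon$ for all $j$ and all $x\ge a$. Put
\[
\alpha_{in}=\frac{c_i}{b_n},\qquad
\lambda=\frac{1+\varepsilon}{1-\varepsilon},\qquad
K=\frac{1+M}{1-m},\qquad
q_n=e^{-(1-\varepsilon)r(a)b_n}.
\]

\begin{Theorem}\label{th1}
Let (\ref{c1})--(\ref{c4}) hold. Then for all $n$ and all $i\le n$,
\begin{equation}\label{bounds}
\frac{1-q_n}{\lambda}\ \le\ \frac{p_{in}}{\alpha_{in}}\ \le\ \lambda+Kq_n^{1/K},
\end{equation}
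and consequently
\begin{equation}\label{local}
\max_{i\le n}\left|\frac{p_{in}}{\alpha_{in}}-1\right|\to0\quad\text{as}\quad n\to\infty.
\end{equation}
The left inequality in (\ref{bounds}) holds without condition (\ref{c3}).
\end{Theorem}

Relation (\ref{local}) is Theorem 1 of \cite{dr1}.

\subsection{An integral limit theorem}

Let $\mu_n$ and $\alpha_n$ be the probability measures on $[0,1]$ that give the point $i/n$, $i=1,\dots,n$, the masses $p_{in}$ and $\alpha_{in}$, respectively.

\begin{Theorem}\label{th2}
Let (\ref{c1}), (\ref{c2}) and (\ref{c4}) hold. Then
\begin{equation}\label{tv}
\sum_{i=1}^n|p_{in}-\alpha_{in}|\to0\quad\text{as}\quad n\to\infty.
\end{equation}
In particular, if $\alpha_n$ converges weakly to a probability measure $\alpha$, then so does $\mu_n$.
\end{Theorem}

The last assertion is Theorem 2 of \cite{dr1} with condition (\ref{c3}) removed.

\medskip\noindent
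{\bf Proof.} The $p_{in}$ and the $\alpha_{in}$ both sum to one. So the left inequality in (\ref{bounds}) gives
\[
\sum_{i=1}^n|p_{in}-\alpha_{in}|=2\sum_{i=1}^n(\alpha_{in}-p_{in})^+
\le2\left(1-\frac{1-q_n}{\lambda}\right)\le4\varepsilon+2q_n.
\]
Letting $n\to\infty$ and then $\varepsilon\to0$, we get (\ref{tv}). The integrals of a continuous function $h$ with respect to $\mu_n$ and $\alpha_n$ differ by at most $\max|h|$ times the sum in (\ref{tv}), which proves the last assertion.
\hfill$\blacksquare$

\section{Proofs}

\subsection{A basic formula}

Fix $n$ and $i\le n$, and set
\[
U=F_i(X_i),\qquad N(x)=\sum_{j=1}^n\frac{\nu_j(x)}{\nu_i(x)}.
\]
The denominator does not vanish, since $\nu_i$ is non-increasing and is positive on $[a,\infty)$. Conditioning on $X_i$ and using the identity $F_j=F_i^{\,\nu_j/\nu_i}$, we obtain
\begin{equation}\label{basic}
p_{in}=E\prod_{j\le n,\ j\ne i}F_j(X_i)=E\,U^{N(X_i)-1}.
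\end{equation}

Since $F_i$ is continuous, $U$ is uniform on $(0,1)$. The event $\{X_i\le a\}$ is contained in $\{U\le F_i(a)\}$ and has the same probability. Hence, integrating $u^{t-1}$, we have for any constant $t>0$
\begin{equation}\label{mom}
E\,U^{t-1}=\frac1t,\qquad E\,[U^{t-1};\,X_i\le a]=\frac{F_i(a)^t}{t}.
\end{equation}

In the basic example $N$ is the constant $b_n/c_i$, and these formulas give $p_{in}=c_i/b_n$ at once.

\subsection{Proof of Theorem \ref{th1}}\label{proof1}

Let $s=b_n/c_i=1/\alpha_{in}$. By (\ref{c1}),
\[
N(x)=\sum_{j=1}^n\frac{c_j}{c_i}\cdot\frac{1+\delta_j(x)}{1+\delta_i(x)}.
\]
Thus $s/\lambda\le N(x)\le\lambda s$ for $x\ge a$, and, by (\ref{c3}), $N(x)\ge s/K$ for all $x$. A power of $U$ decreases as its exponent grows, so (\ref{basic}) and (\ref{mom}) give
\begin{align*}
p_{in}&\ \ge\ E\,[U^{\lambda s-1};\,X_i>a]\ =\ \frac{1-F_i(a)^{\lambda s}}{\lambda s},\\[4pt]
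p_{in}&\ \le\ E\,U^{s/\lambda-1}+E\,[U^{s/K-1};\,X_i\le a]\ =\ \frac{\lambda+KF_i(a)^{s/K}}{s}.
\end{align*}
Only the second line uses (\ref{c3}). Since
\begin{equation}\label{cancel}
F_i(a)^{\lambda s}\le F_i(a)^s=e^{-b_nr(a)(1+\delta_i(a))}\le q_n,
\end{equation}
multiplication by $s$ yields (\ref{bounds}).

The bounds in (\ref{bounds}) do not depend on $i$. By (\ref{c4}), $q_n\to0$, so they tend to $1/\lambda$ and $\lambda$. As $\lambda\to1$ when $\varepsilon\to0$, this proves (\ref{local}).
\hfill$\blacksquare$

\section{On condition (\ref{c3}) and the positivity of $r$}\label{cond}

The following examples are not needed for the proofs. They show that neither assumption can simply be deleted in (\ref{local}).

\medskip\noindent
\textbf{EXAMPLES.}
\begin{enumerate}
\item Take $c_i=1$ for odd $i$ and $c_i=e^{-4i}$ for even $i$, and let
\[
r(x)=\frac1x,\qquad \nu_i(x)=\frac{c_i+(1-x)^+}{x}.
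\]
Then $\delta_i(x)=(1-x)^+/c_i$, and all conditions except (\ref{c3}) hold. Since $1\le\nu_j(1/2)\le3$ for every $j$,
\[
p_{nn}\ge P\{X_n>1/2\}\prod_{j<n}F_j(1/2)\ge(1-e^{-1})e^{-3(n-1)}\ge e^{-3n}.
\]
For even $n$ we have $\alpha_{nn}\le e^{-4n}$, so $p_{nn}/\alpha_{nn}\ge e^n$. Thus (\ref{local}) fails, although Theorem \ref{th2} applies.

\item Take $r(x)=(1/x-1)^+$ and $c_i=1$ for all $i$. Let $\delta_1(x)=\min\{1,1/x\}$, and $\delta_i=0$ for $i\ge2$. All conditions hold, except that $r$ vanishes on $[1,\infty)$. Here $F_i=F_1^{1/2}$ for $i\ge2$, so
\[
p_{1n}=E\,F_1(X_1)^{(n-1)/2}=\frac{2}{n+1},
\]
whereas $\alpha_{1n}=1/n$. \ $\square$
\end{enumerate}

\section{Conclusive Remarks}

\begin{enumerate}
\item The uniformity in $i$ comes from the cancellation of $c_i$ in (\ref{cancel}). No bound on an individual weight $\alpha_{in}$ is needed: it may be arbitrarily small or arbitrarily close to one.

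\item If $r$ is allowed to vanish, both theorems can be saved by moving the limit in (\ref{c2}) to the endpoint $\omega=\sup\{x:r(x)>0\}$, that is, by requiring $\sup_i|\delta_i(x)|\to0$ as $x\uparrow\omega$. Indeed, $X_i<\omega$ almost surely, and the same proofs apply with $x$ and $a$ restricted to $(0,\omega)$.

\item Inequalities (\ref{bounds}) were proved for a fixed $n$. Hence both theorems hold for row-wise independent triangular arrays with $\nu_{in}(x)=c_{in}r(x)(1+\delta_{in}(x))$, provided that $\sum_{i\le n}c_{in}\to\infty$ and the respective conditions on the $\delta$'s hold uniformly in $i$ and $n$.
\end{enumerate}

\end{document}
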